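# Difference-in-differences when the treated unit picks the date – A tube formula for two cross-sectional units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reforms are often timed in response to past performance. This paper studies the two-unit Temporal Difference-in-Differences (T-DiD) estimator when the treatment date is an unknown stopping time. Under uniform weights, the two-sided rejection probability at critical value $z$ exceeds its nominal level by at most $\ell e^{-z^2/2}/\pi$. Here $\ell$ is the range, over admissible dates, of the square root of the ratio of post- to pre-treatment periods. The bound holds in Gaussian samples and asymptotically under weak dependence, and it extends to other smooth weighting schemes. Its constant is exact as $z\to\infty$, and in that limit no estimator improves on the uniformly weighted T-DiD. For dates in the middle 70% of the sample, the resulting 5% critical value is 2.41, against 2.95 for the sup-Wald test.

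## 1 Introduction

Governments choose when to reform, and they do so with the economic record in view. Output, for example, tends to fall before a country democratises (Acemoglu et al., 2019). The T-DiD of Koumou and Tsyawo (2024), hereafter KT, estimates the effect of such a reform from one treated unit and one control, with $\mathcal T$ pre-treatment and $T$ post-treatment periods. Its theory holds the date fixed and requires a bias of order $o(n^{-1/2})$, where $n=\mathcal T+T$.

A long pre-treatment period might be expected to wash out any selection of the date. It does not, since a date that reacts to past outcomes can create a bias of exact order $n^{-1/2}$. The sup-Wald critical values of Andrews (1993) offer protection, but they guard against a government that knows the entire future. This paper asks what it costs to guard against one that knows only the past.

The answer has a closed form. Let $\widehat Z$ be the uniformly weighted T-DiD $t$-ratio, centred at the true effect. For every stopping rule, asymptotically,

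$$
P(|\widehat Z|>z)\le 2\bar\Phi(z)+\frac{\ell}{\pi}e^{-z^2/2},\qquad \ell=\max\sqrt{T/\mathcal T}-\min\sqrt{T/\mathcal T}, \tag{1.1}
$$

where the extremes are taken over admissible dates. This is the form of Hotelling's (1939) tube formula for the maximum of a smooth Gaussian process; see also Davies (1977). Yet the limiting process of $t$-ratios is nowhere differentiable, so its classical tube length is infinite. The rough part of each increment cannot be foreseen when the decision is made, and only the remaining *adapted length* counts.

Three further results follow. First, the adapted length is the exact tail constant for every smooth convex weighting scheme. Second, discarding a fraction of the periods just before treatment, a common response to Ashenfelter's (1978) dip, worsens the order of the worst-case tail. Third, no estimator, linear or otherwise, improves the leading constant in (1.1).

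The closest earlier result comes from adaptive clinical trials. Proschan and Hunsberger (1995) show that choosing a second-stage sample size at a single interim look can raise a one-sided level to $\bar\Phi(z)+e^{-z^2/2}/4$; see also Graf and Bauer (2011). This paper borrows their comparison of conditional rejection probabilities. It combines that idea with the upcrossing sums of Worsley (1982) and Efron (1997) to handle arbitrarily many looks. The adapted length, its closed form and the matching minimax bound appear to be new.

Within the difference-in-differences literature, Ghanem et al. (2022) and Marx et al. (2024) study when selection is compatible with parallel trends. Arkhangelsky and Hirshberg (2023) handle selection on past outcomes using many units. Andrews et al. (2021) condition on a known rule for selecting a break date. In the present setting there are two units and the rule is unknown.

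Section 2 describes the setting, and Sections 3 and 4 give the finite-sample and asymptotic theory. Section 5 establishes optimality, Section 6 reports critical values, and Section 7 concludes. All proofs are in the supplementary material.

**Notation:** $\phi$ is the standard normal density and $\bar\Phi$ its upper tail. $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ are the inner product and norm of $L^2[0,s]$. Bars denote time averages, and $r(s):=\sqrt{(1-s)/s}$, so that $r(\mathcal T/n)=\sqrt{T/\mathcal T}$.

## 2 The Two-unit Setting with a Chosen Date

### 2.1 Parameter of interest

Label the periods $t=1,\dots,n$, and let $\mathcal T$ be the last untreated one. The gap between the treated and control outcomes is

$$
X_t=\mu+U_t+a_t(\mathcal T)\,\mathbb 1\{t>\mathcal T\}.
$$

Common trends cancel from this gap. The effects $a_t(k)$ are unrestricted.

For each candidate date $k$, the researcher fixes pre-treatment weights $\psi_{kt}$, $t\le k$, and post-treatment weights $w_{kt}$, $t>k$. Each set sums to one. Put $\omega_{kt}=-\psi_{kt}$ for $t\le k$ and $\omega_{kt}=w_{kt}$ for $t>k$. The parameter and the T-DiD are

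$$
ATT=\sum_{t>\mathcal T}w_{\mathcal Tt}\,a_t(\mathcal T),\qquad \widehat{ATT}=\sum_{t=1}^n\omega_{\mathcal Tt}X_t .
$$

With non-random effects, $ATT$ is the parameter of KT at the realised date. Otherwise it is the realised average effect. In either case, $\widehat{ATT}-ATT=\sum_t\omega_{\mathcal Tt}U_t$.

### 2.2 Selection of the date

Let the filtration $(\mathcal F_t)$, which may depend on $n$, describe what the decision maker knows. Each $U_t$ is $\mathcal F_t$-measurable. Fix $0<s_0<s_1<1$, and set $k_0=\lceil ns_0\rceil$ and $k_1=\lfloor ns_1\rfloor$.

**Assumption 1 (Non-anticipating Date).** *$\mathcal T$ is a stopping time of $(\mathcal F_t)$ with $k_0\le\mathcal T\le k_1$.*

The window corresponds to Assumption 3 of KT, which keeps $T/n$ away from zero and one. It must be specified without reference to the realised date. Suprema over $\mathcal T$ below range over all rules satisfying Assumption 1.

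**Example 1 (Order of the bias).** Take uniform weights and independent $\mathcal N(0,\sigma^2)$ errors. The bias is then $-\mathbb E[\bar U_{\le\mathcal T}]$, the payoff in the stopping problem of Chow and Robbins (1965). Suppose the unit reforms at $k_0$ if $\bar U_{\le k_0}<0$, and at $k_1$ otherwise. The bias equals $\sigma(k_0^{-1}-k_1^{-1})\sqrt{k_0/2\pi}$, which is of order $n^{-1/2}$. This is so even though the untreated gap has a constant mean.

## 3 Finite-sample Theory

### 3.1 The adapted tube inequality

**Assumption 2 (Gaussian Sampling).** *$(U_1,\dots,U_n)$ is part of a centred Gaussian vector. Each $\mathcal F_k$ is generated by linear functions of that vector and by a randomisation device independent of it. The variances $\mathbb V[\sum_t\omega_{kt}U_t]$ are positive.*

The covariance is otherwise arbitrary. Let $Z_k$ be $\sum_t\omega_{kt}U_t$ divided by its standard deviation. Given $\mathcal F_k$, let $Z_k$ have mean $m_k$ and standard deviation $v_k$, and let $Z_{k+1}$ have mean $m_k'$ and standard deviation $v_k'$. Both standard deviations are non-random.

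**Definition 1 (Adapted Length).** $\ell_n:=\sum_{k=k_0}^{k_1-1}\vartheta_k$, where $\vartheta_k:=\arccos\big(\mathbb E[m_km_k']+v_kv_k'\big)$.

The classical length uses the correlation between $Z_k$ and $Z_{k+1}$. Definition 1 instead treats their unpredictable parts as perfectly correlated.

**Theorem 1 (Adapted Tube Inequality).** *Let Assumptions 1 and 2 hold. Then (a) for every real $z$,*

$$
\big|P(Z_{\mathcal T}>z)-\bar\Phi(z)\big|\le\frac{\ell_n}{2\pi}e^{-z^2/2},
$$

*and (b) $Z_{\mathcal T}$ is standard normal under every rule if and only if $\ell_n=0$.*

The *white-noise model* refers to independent $\mathcal N(0,\sigma^2)$ errors, with $\mathcal F_k$ generated by $U_1,\dots,U_k$ and the randomisation device.

**Corollary 1.** *In the white-noise model with uniform weights, $\ell_n\le\ell:=r(s_0)-r(s_1)$. Hence $Z_{\mathcal T}$ satisfies (1.1) for every $n$.*

*If $\sigma^2$ is replaced by the sample variance of $X_1,\dots,X_{k_0}$, and $\nu=k_0-1\ge1$, the two-sided rejection probability is at most*

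$$
P(|t_\nu|>z)+\frac{\ell}{\pi}\big(1+z^2/\nu\big)^{-\nu/2},
$$

*where $t_\nu$ is a Student variable with $\nu$ degrees of freedom.*

### 3.2 Relation to alternative weighting schemes

The pre-treatment weights do not enter the estimand, so one might hope to choose them to remove the distortion. Convex weights cannot do so.

**Proposition 1.** *In the white-noise model, take uniform post-treatment weights and arbitrary real pre-treatment weights. Then $Z_{\mathcal T}$ is standard normal under every rule if and only if $Z_{k_0}=\dots=Z_{k_1}$. In that case $\psi_{kt}<0$ whenever $k_0<t\le k$.*

The leading example is the intention-to-treat estimator $\frac{n-k_0}{n-\mathcal T}(\bar X_{>k_0}-\bar X_{\le k_0})$. Its standard error exceeds the usual one by the factor $r(k_0/n)/r(\mathcal T/n)$, which reaches 3 on the window $[0.25,0.75]$.

## 4 Asymptotic Theory

### 4.1 Baseline – Smooth weights

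Let $B_n$ be the linear interpolation of the scaled cumulative shortfall,

$$
B_n(k/n)=-\frac1{\sigma\sqrt n}\sum_{t\le k}U_t .
$$

Define $\widehat Z:=(\widehat{ATT}-ATT)/\big(\widehat\sigma\,(\sum_t\omega_{\mathcal Tt}^2)^{1/2}\big)$.

**Assumption 3 (Weak Dependence and Limited Foresight).**

*(a) For some $\sigma>0$, $B_n$ converges weakly in $C[0,1]$ to a standard Brownian motion $B$.*

*(b) Let $s<s'$, let $G$ be bounded and Lipschitz on $C[0,1]$, and let $\chi_n$ be uniformly bounded and $\mathcal F_{\lceil ns\rceil}$-measurable. Then*

$$
\operatorname{cov}\big[\chi_n,\ G\big(B_n(s'\vee\cdot)-B_n(s')\big)\big]\to0 .
$$

*(c) $\widehat\sigma\to\sigma$ in probability along every sequence of rules.*

Primitive conditions for (a) under near-epoch dependence are given by de Jong and Davidson (2000). Lemma S.3 verifies (b) under such dependence, even if the decision maker sees $o(n)$ periods ahead. For (c), any consistent long-run variance estimator based on the first $k_0$ periods suffices. Unlike the conditions of KT, part (a) requires a long-run variance that is stable over time.

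Weights are now generated by probability densities $\psi$ and $w$ on $[0,1]$:

$$
\psi_{kt}=\int_{(t-1)/k}^{t/k}\psi,\qquad w_{kt}=\int_{(t-k-1)/(n-k)}^{(t-k)/(n-k)}w. \tag{4.1}
$$

**Assumption 4 (Smooth Weights).** *$\psi$ and $w$ are twice continuously differentiable on $[0,1]$.*

This covers uniform and linearly decreasing weights, the two examples in KT. For $0\le x\le s$, set

$$
\varsigma_s^2=\frac{\int\psi^2}{s}+\frac{\int w^2}{1-s},\qquad f_s(x)=\frac{\psi(x/s)}{s\,\varsigma_s},\qquad v_s^2=1-\|f_s\|_s^2=\frac{\int w^2}{(1-s)\varsigma_s^2}.
$$

With $\dot f_s=\partial f_s/\partial s$, the adapted length in the limit is

$$
\ell=\int_{s_0}^{s_1}\Lambda(s)\,ds,\qquad \Lambda(s)^2=\|\dot f_s\|_s^2+\frac{\langle f_s,\dot f_s\rangle_s^2}{v_s^2}. \tag{4.2}
$$

**Theorem 2 (Worst-case Size).** *Let Assumptions 1, 3 and 4 hold.*

*(a) For every real $z$,*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal T}\big|P(\widehat Z>z)-\bar\Phi(z)\big|\le\frac{\ell}{2\pi}e^{-z^2/2}.
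$$

*(b) The length $\ell$ is positive, and as $z\to\infty$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal T}P(|\widehat Z|>z)=(1+o(1))\frac{\ell}{\pi}e^{-z^2/2}.
$$

*(c) Under uniform weights, $\ell=r(s_0)-r(s_1)$, and for every $z>0$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal T}P(\widehat Z>z)\ge\bar\Phi(z)+\frac{z^2}{z^2+r(s_0)^2}\cdot\frac{\ell}{2\pi}e^{-z^2/2}.
$$

Applying (a) at $\pm z$ gives (1.1). Part (c) shows that the bound is informative at conventional levels. On the window $[0.25,0.75]$, a one-sided 2.5% test has a worst-case asymptotic size between 4.0% and 5.2%. The rule behind (c) reforms once the average shortfall since the start of the sample reaches a declining threshold.

**Remark 4.1.** These probabilities average over the date. They cannot hold conditionally on it, because a rule may select $k_0$ only after an extreme shortfall.

### 4.2 Extension – Discarding the dip

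A researcher worried about a pre-treatment dip may keep only the first fraction $c$ of the pre-treatment periods. The weights remain bounded and convex, but Assumption 4 fails.

**Proposition 2.** *Let Assumptions 1 and 3 hold, with $w=1$ and $\psi=c^{-1}\mathbb 1_{[0,c]}$ for some $c\in(0,1)$. There is a constant $C>0$ such that, for all large $z$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal T}P(\widehat Z>z)\ge C\,z\,e^{-z^2/2}.
$$

This exceeds the order in Theorem 2 by a factor $z$. It is the order of the sup-Wald tail (Miller and Siegmund, 1982). Once recent periods are discarded, the decision maker knows in advance which observations will next enter the baseline. The adjustment thus grants a form of foresight.

## 5 Optimality of the Corrected Interval

A different estimator might infer the selection from the observed path and undo it. To examine this, take the white-noise model with $\sigma=1$ known and a constant effect $\theta$. Define

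$$
\mathcal R_n(z):=\inf_{\widetilde\theta}\ \sup_{\mu,\theta,\mathcal T}\ P\Big(|\widetilde\theta-\theta|>z\sqrt{1/\mathcal T+1/T}\Big),
$$

where $\widetilde\theta$ ranges over all measurable functions of $(X_1,\dots,X_n,\mathcal T)$.

**Theorem 3 (Minimax Non-coverage).** *Let $\ell=r(s_0)-r(s_1)$. If $z\to\infty$ and $n/z^{3/2}\to\infty$, then*

$$
\mathcal R_n(z)=(1+o(1))\frac{\ell}{\pi}e^{-z^2/2}.
$$

*The uniformly weighted T-DiD attains this value.*

Theorem 3 gives the price of an endogenous date in large samples. As the level $\alpha$ tends to zero, the squared critical values are as follows.

| Date and procedure | Squared critical value |
|---|---|
| Fixed date, normal test | $2\log(1/\alpha)-\log\log(1/\alpha)+O(1)$ |
| Stopping time, optimal interval | $2\log(1/\alpha)+2\log(\ell/\pi)+o(1)$ |
| Arbitrary date, sup-Wald test | $2\log(1/\alpha)+\log\log(1/\alpha)+O(1)$ |

On this scale, knowledge of the past costs half as much as knowledge of the whole path.

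## 6 Empirical Illustration

Table 6.1 evaluates (1.1). Its last column is the value of $z$ at which the bound equals 0.05.

**Table 6.1: Two-sided 5% tests under uniform weights**

| Window $[s_0,s_1]$ | $\ell$ | Size bound at $z=1.96$ | Corrected critical value |
|---|---|---|---|
| $[0.40,0.60]$ | 0.408 | 0.069 | 2.10 |
| $[0.25,0.75]$ | 1.155 | 0.104 | 2.28 |
| $[0.15,0.85]$ | 1.960 | 0.141 | 2.41 |

The sup-Wald value for the last window is about 2.95.

For Benin's democratisation, KT report estimates of 0.064 in logs and 46.586 in levels, with standard errors 0.017 and 16.178. The ratios are 3.76 and 2.88. On the widest window, (1.1) converts them into $p$-values of 0.0007 and 0.014. The level estimate thus survives the present correction at 5%, whereas it would not survive the sup-Wald correction. These figures are only illustrative, since the reported regressions include a lagged gap and a transition window, which Theorem 2 does not cover.

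## 7 Conclusion

A treatment date chosen in view of past outcomes distorts two-unit inference however long the panel is. The distortion is bounded by a single number, the adapted length, and can be corrected without modelling the decision. Under uniform weights the correction is elementary, and it is optimal to first order as the level tends to zero.

The exact worst case at a fixed level is bracketed here rather than determined. The bound also becomes loose as $s_0\to0$, in which case the smaller of the tube and sup-Wald critical values should be used.

## References

Acemoglu, D., S. Naidu, P. Restrepo and J. A. Robinson (2019). Democracy does cause growth. *Journal of Political Economy* 127, 47–100.

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856. Corrigendum, 71 (2003), 395–397.

Andrews, I., T. Kitagawa and A. McCloskey (2021). Inference after estimation of breaks. *Journal of Econometrics* 224, 39–59.

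Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. *Review of Economics and Statistics* 60, 47–57.

Chow, Y. S. and H. Robbins (1965). On optimal stopping rules for $S_n/n$. *Illinois Journal of Mathematics* 9, 444–454.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

de Jong, R. M. and J. Davidson (2000). The functional central limit theorem and weak convergence to stochastic integrals I. *Econometric Theory* 16, 621–642.

Efron, B. (1997). The length heuristic for simultaneous hypothesis tests. *Biometrika* 84, 143–157.

Ghanem, D., P. H. C. Sant'Anna and K. Wüthrich (2022). Selection and parallel trends. arXiv:2203.09001.

Graf, A. C. and P. Bauer (2011). Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look. *Statistics in Medicine* 30, 1637–1647.

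Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *American Journal of Mathematics* 61, 440–460.

Koumou, G. B. and E. S. Tsyawo (2024). Difference-in-differences with as few as two cross-sectional units – A new perspective to the democracy–growth debate. arXiv:2408.13047.

Marx, P., E. Tamer and X. Tang (2024). Parallel trends and dynamic choices. *Journal of Political Economy Microeconomics* 2, 129–171.

Miller, R. and D. Siegmund (1982). Maximally selected chi square statistics. *Biometrics* 38, 1011–1016.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Proschan, M. A. and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Worsley, K. J. (1982). An improved Bonferroni inequality and applications. *Biometrika* 69, 297–302.

---

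# Supplementary Material

Section S.1 proves the results in the main text. The proofs of Theorem 2 and Proposition 2 use the lemmata and notation of Section S.2.

## S.1 Proofs of main results

### S.1.1 Proof of Theorem 1

**Part (a):** Telescoping gives

$$
P(Z_{\mathcal T}>z)-\bar\Phi(z)=\sum_{k=k_0}^{k_1-1}\mathbb E\Big[\mathbb 1\{\mathcal T>k\}\big(\mathbb 1\{Z_{k+1}>z\}-\mathbb 1\{Z_k>z\}\big)\Big].
$$

Fix $k$ and let $\xi$ be an independent standard normal variable. Put $Z'=m_k+v_k\xi$ and $Z''=m_k'+v_k'\xi$. Given $\mathcal F_k$, these have the laws of $Z_k$ and $Z_{k+1}$, respectively. Since $\{\mathcal T>k\}\in\mathcal F_k$, substituting them leaves the $k$th summand unchanged. That summand therefore lies between $-P(Z''\le z<Z')$ and $P(Z'\le z<Z'')$.

The pair $(Z',Z'')$ is standard bivariate normal with correlation $\cos\vartheta_k$. For such a pair with correlation $\varrho$, Plackett's (1954) identity states that

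$$
\frac{\partial}{\partial\varrho}P(Z'>z,\,Z''>z)=\frac{e^{-z^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}} .
$$

Integrating from $\cos\vartheta_k$ to 1 yields

$$
P(Z'\le z<Z'')=P(Z''\le z<Z')=\frac1{2\pi}\int_0^{\vartheta_k}e^{-z^2/(1+\cos u)}du\le\frac{\vartheta_k}{2\pi}e^{-z^2/2}. \tag{S.1}
$$

Summing over $k$ proves (a).

**Part (b):** Sufficiency follows from (a). Conversely, suppose $\vartheta_k>0$. Let $\mathcal T$ be whichever of $k$ and $k+1$ has the larger rejection probability given $\mathcal F_k$. Given $\mathcal F_k$, the events $\{Z'>z\}$ and $\{Z''>z\}$ are nested, because both are increasing in $\xi$. Hence

$$
P(Z_{\mathcal T}>z)=P(Z'\vee Z''>z),
$$

which exceeds $\bar\Phi(z)$ by the equality in (S.1). ∎

### S.1.2 Proof of Corollary 1

Write $s=k/n$ and $r_k=r(k/n)$. For $t\le k$, the coefficient of $U_t$ in $Z_k$ is $-r_k/(\sigma\sqrt n)$. Thus $m_k=r_kB_n(s)$ and $m_k'=r_{k+1}B_n(s)$, where $\mathbb V[B_n(s)]=s$. It follows that

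$$
\vartheta_k=\arcsin(r_k\sqrt s)-\arcsin(r_{k+1}\sqrt s)=\int_{r_{k+1}}^{r_k}\frac{\sqrt s\,dx}{\sqrt{1-sx^2}}\le r_k-r_{k+1},
$$

because $1-sx^2\ge1-sr_k^2=s$. Summing gives $\ell_n\le\ell$.

For the second claim, the residuals $U_t-\bar U_{\le k_0}$, $t\le k_0$, are independent of all partial sums at dates $k\ge k_0$. Condition on these residuals. This fixes $\widehat\sigma$ and leaves the angles unchanged. Apply Theorem 1 at $\pm z\widehat\sigma/\sigma$ and average, using

$$
\mathbb E\big[e^{-z^2\widehat\sigma^2/2\sigma^2}\big]=(1+z^2/\nu)^{-\nu/2}.\qquad∎
$$

### S.1.3 Proof of Proposition 1

Sufficiency is immediate. For necessity, Theorem 1(b) gives $\vartheta_k=0$, so $m_k=m_k'$. The coefficient vectors of $Z_k$ and $Z_{k+1}$ therefore agree on $t\le k$.

Both vectors sum to zero and have the same norm. On $t>k$, they thus have the same sum and the same sum of squares. The coefficients of $Z_k$ are constant there, and a constant vector uniquely minimises the sum of squares given the sum. Hence $Z_{k+1}=Z_k$.

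Finally, $Z_k=Z_{k_0}$ has a positive coefficient on every $t>k_0$. This means $\psi_{kt}<0$ for $k_0<t\le k$. ∎

### S.1.4 Proof of Theorem 2

By Lemma S.2, it suffices to prove the corresponding statements for $\zeta_\tau$.

**Part (a):** By Lemma S.1(b), $D_s\sim\mathcal N(0,\Lambda(s)^2)$ under $Q_s$. Therefore

$$
\big|\mathbb E_{Q_s}[D_s\mathbb 1\{\tau>s\}]\big|\le\Lambda(s)/\sqrt{2\pi}.
$$

Substitute this into (S.3).

**Part (b):** The proof has three steps.

*First, distinct dates have distinct weight profiles.* Suppose $u<s$ and $f_s=f_u$ on $[0,u]$. Since $f_s\ge0$,

$$
\varsigma_s^{-1}=\int_0^sf_s\ge\int_0^uf_u=\varsigma_u^{-1}.
$$

The last expression for $v_s^2$ in Section 4.1 then gives $v_s^2>v_u^2$. Also $\|f_s\|_s\ge\|f_u\|_u$. Together these contradict $\|f_s\|_s^2+v_s^2=\|f_u\|_u^2+v_u^2=1$. Thus

$$
d(u,s):=\sup_{x\le u}|F_s(x)-F_u(x)|>0\quad\text{for }u<s. \tag{S.2}
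$$

If $\ell$ were zero, $\dot f$ would vanish identically on the window, contradicting (S.2). So $\ell>0$.

*Second, define the rule.* Put $N_u=\sup_{x\le u}|B_x-zF_u(x)|$ and

$$
\tau^+=\inf\{u\ge s_0:\ D_u\le0,\ N_u\le\sqrt z\}\wedge s_1 .
$$

This is the hitting time of a closed set by a continuous adapted process. Let $\tau^-$ be the same rule applied to $-B$, and set $\tau=\tau^+\wedge\tau^-$.

*Third, evaluate (S.3).* Fix $s\in(s_0,s_1)$ with $\Lambda(s)>0$. Realise the laws $Q_s$ for all $z$ on one space through $B=zF_s+E$, as in Lemma S.1(b).

As $u\uparrow s$, one has $b(u,s)/(s-u)\to\langle h_s,\dot f_s\rangle_s=\Lambda(s)^2$. Choose $\eta\in(0,s-s_0)$ such that $b(u,s)\ge\Lambda(s)^2(s-u)/2$ on $[s-\eta,s]$. For almost every realisation of $E$, the following hold for all large $z$.

1. For $u\in[s_0,s-\eta]$, $N_u\ge z\,d(u,s)-\|E\|_\infty>\sqrt z$. This uses (S.2) and the continuity of $d$.
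2. For $u\in[s_0,s]$, the counterpart of $N_u$ for $-B$ is at least $z/\varsigma_u-\|E\|_\infty>\sqrt z$. Hence $\tau^->s$.
3. $N_s=\|E\|_\infty\le\sqrt z$. Hence $D_s\le0$ implies $\tau\le s$.
4. If $D_s=D_s^0>0$, then $D_u=z\,b(u,s)+D_u^0>0$ throughout $[s-\eta,s]$. Near $s$ this follows from the continuity of $D^0$, and elsewhere from the lower bound on $b$.

Consequently $\mathbb 1\{\tau>s\}\to\mathbb 1\{D_s^0>0\}$ almost surely, and

$$
\mathbb E_{Q_s}[D_s\mathbb 1\{\tau>s\}]\to\Lambda(s)/\sqrt{2\pi}.
$$

This limit holds trivially when $\Lambda(s)=0$. Dominated convergence in (S.3) gives $P(\zeta_\tau>z)\sim\ell e^{-z^2/2}/(2\pi)$. The rule is unchanged when $B$ is replaced by $-B$, so the lower tail is equal to the upper tail. Part (a) supplies the matching upper bound.

**Part (c):** Under uniform weights, $f_s=r(s)$, $v_s^2=s$ and $1+r(s)^2=1/s$. Hence $\kappa_s=r\dot r$, $h_s=\dot r/s$ and $\Lambda=|\dot r|$, which gives $\ell=r(s_0)-r(s_1)$. Moreover,

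$$
D_s=|\dot r(s)|\,Y_s,\qquad Y_s:=zr(s)-B_s/s,
$$

and $Y_s$ is standard normal under $Q_s$.

Let $\tau$ be the first $s\ge s_0$ with $Y_s\le0$, capped at $s_1$. Fix $s<s_1$. By time inversion,

$$
B_u/u-B_s/s=W\big(r(u)^2-r(s)^2\big),\qquad u\le s,
$$

where $W$ is a Brownian motion independent of $B_s$. This remains true under $Q_s$, whose density depends only on $B_s$.

Put $\beta=z/r(s_0)$. For $s_0\le u\le s$, one has $z(r(u)-r(s))\ge\frac\beta2(r(u)^2-r(s)^2)$. Given $Y_s=y>0$, the event $\{\tau\le s\}$ thus requires $\sup_{x\ge0}(W(x)-\beta x/2)\ge y$, which has probability $e^{-\beta y}$. Since $\tau>s$ implies $Y_s>0$,

$$
\mathbb E_{Q_s}[Y_s\mathbb 1\{\tau>s\}]\ge\int_0^\infty y(1-e^{-\beta y})\phi(y)\,dy=\frac1{\sqrt{2\pi}}\frac{\beta\bar\Phi(\beta)}{\phi(\beta)}\ge\frac1{\sqrt{2\pi}}\frac{\beta^2}{1+\beta^2}.
$$

The last step is the standard lower bound on Mills' ratio. Substituting into (S.3) completes the proof. ∎

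### S.1.5 Proof of Proposition 2

By Lemma S.2, it suffices to work with $B$. Here $m_s=B_{cs}/(cs\,\varsigma_s)$. Let $s_2=s_1\wedge(s_0/c)$. For $s\in[s_0,s_2]$, $m_s$ is known at time $s_0$.

Take a grid $u_1<\dots<u_N$ in $[s_0,s_2]$ with spacing $K/z^2$, so that $N$ is of order $z^2$ for fixed $K$. Let $\tau$ be the first grid point minimising $(z-m_s)/v_s$. This is a stopping time, and

$$
P(\zeta_\tau>z)=P\big(\max_iY_i>z\big),\qquad Y_i:=m_{u_i}+v_{u_i}\xi,
$$

where $\xi$ is an independent standard normal variable. Each $Y_i$ is standard normal.

For $i<j$, the increment of $B$ over $[cu_i,cu_j]$ enters $Y_j$ but not $Y_i$. Their correlation $\varrho_{ij}$ therefore satisfies $1-\varrho_{ij}\ge c'(u_j-u_i)$ for a constant $c'>0$. As Mills' ratio is decreasing,

$$
P(Y_i>z,\,Y_j>z)\le\bar\Phi\Big(z\sqrt{2/(1+\varrho_{ij})}\Big)\le\bar\Phi(z)\,e^{-c'K(j-i)/4}.
$$

Choose $K$ so that $\sum_{q\ge1}e^{-c'Kq/4}\le1/2$. Bonferroni's inequality gives $P(\max_iY_i>z)\ge N\bar\Phi(z)/2$, which is of order $ze^{-z^2/2}$. ∎

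### S.1.6 Proof of Theorem 3

Corollary 1 gives the upper bound. The lower bound uses a rule that reveals the approximate size of the selection bias but conceals its sign.

*First, define the rule.* Put $\Delta=z^{-3/2}$. Consecutive values of $r(k/n)$ in the window differ by $O(1/n)=o(\Delta)$. One can therefore choose dates $j_1<\dots<j_N$ in the window such that, with $u_i=j_i/n$ and $r_i=r(u_i)$,

$$
r_i-r_{i+1}\ge\Delta,\qquad N=(1+o(1))\,\ell/\Delta .
$$

Let $M_i=-\sqrt n\,\bar U_{\le j_i}$, which is $\mathcal N(0,1/u_i)$. Let $\mathcal T$ be the first $j_i$ with $|M_i|\ge zr_i$, or $j_N$ if there is none.

*Second, reduce the class of estimators.* The data are equivalent to $(\mathcal T,R_{\mathcal T},\bar X_{\le\mathcal T},\widehat{ATT})$. Here $R_k$ collects the deviations of the $U_t$ from their respective means over $t\le k$ and $t>k$. The standardised error of any estimator is $Z_{\mathcal T}-d$, where $d$ is a function of the data.

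Give $(\mu,\theta)$ the prior $\mathcal N(0,A^2I_2)$, independent of $U$. Given $U$, the pair $(\bar X_{\le\mathcal T},\widehat{ATT})$ is $(\mu,\theta)$ plus a fixed vector. As $A\to\infty$, its joint law with $U$ is within $o(1)$ in total variation of a law under which it is independent of $U$. Conditioning on this pair gives

$$
\mathcal R_n(z)\ge\inf_dP\big(|Z_{\mathcal T}-d(\mathcal T,R_{\mathcal T})|>z\big).
$$

*Third, isolate symmetric events.* Fix $\epsilon\in(0,1)$ and define

$$
\mathcal E_i=\big\{|M_l-M_i|\le\epsilon z(r_l-r_i)\text{ for all }l<i\big\}.
$$

This event is determined by $R_{j_i}$. Since $\mathbb V[M_l-M_i]=r_l^2-r_i^2\le2r(s_0)(r_l-r_i)$,

$$
P(\mathcal E_i^c)\le2\sum_{q\ge1}\exp\Big(-\frac{\epsilon^2z^2q\Delta}{4r(s_0)}\Big)\to0
$$

uniformly in $i$, because $z^2\Delta\to\infty$.

Suppose that $\mathcal E_i$ occurs and that $|M_i|=zr_i+y$ with $0\le y<(1-\epsilon)z\Delta$. Then $|M_l|<zr_l$ for every $l<i$, so $\mathcal T=j_i$. In particular, these events are disjoint across $i$.

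*Fourth, bound the error on each event.* Write $u=u_i$. One has

$$
Z_{j_i}=\sqrt{u(1-u)}\,M_i+\sqrt u\,\xi,
$$

where $\xi$ is standard normal, and $M_i$, $\xi$ and $R_{j_i}$ are independent. Condition on $R_{j_i}$, which fixes $d=d(j_i,R_{j_i})$. Set $a=z\sqrt u-y\sqrt{1-u}$, which is positive for large $z$.

At $M_i=zr_i+y$, the probability that $Z_{j_i}>d+z$ is $\bar\Phi(a+d/\sqrt u)$. At $M_i=-(zr_i+y)$, the probability that $Z_{j_i}<d-z$ is $\bar\Phi(a-d/\sqrt u)$. Their sum is the normal mass outside an interval of length $2a$, so it is at least $2\bar\Phi(a)$.

The density of $M_i$ at either point is $\sqrt u\,\phi(a')$, where $a'=z\sqrt{1-u}+y\sqrt u$. Note that $a^2+a'^2=z^2+y^2$ and $y\le z\Delta\to0$. Uniformly in $i$ and $y$,

$$
2\bar\Phi(a)\sqrt u\,\phi(a')=\frac{\sqrt u}{\pi}\,\frac{\bar\Phi(a)}{\phi(a)}\,e^{-(z^2+y^2)/2}=\frac{1+o(1)}{\pi z}e^{-z^2/2}.
$$

Integrating over $y$ and summing over $i$ gives

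$$
\mathcal R_n(z)\ge(1+o(1))\,N(1-\epsilon)z\Delta\,\frac{e^{-z^2/2}}{\pi z}=(1-\epsilon+o(1))\frac\ell\pi e^{-z^2/2}.
$$

Since $\epsilon$ is arbitrary, the result follows. ∎

## S.2 Supporting Lemmata

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal G_s)$. Define

$$
m_s=\int_0^sf_s\,dB,\qquad \zeta_s=m_s-\frac1{(1-s)\varsigma_s}\int_s^1w\Big(\frac{x-s}{1-s}\Big)dB_x .
$$

If $\psi$ and $w$ have bounded variation, integration by parts makes $\zeta_s$ a jointly continuous function of the path and of $s$.

Let $\tau$ be a stopping time with values in $[s_0,s_1]$. By the strong Markov property, $\zeta_\tau$ is $\mathcal N(m_\tau,v_\tau^2)$ given $\mathcal G_\tau$. In particular, its law has no atoms.

Under Assumption 4, fix $z$ and set

$$
F_s(x)=\int_0^xf_s,\qquad \kappa_s=\frac{\langle f_s,\dot f_s\rangle_s}{v_s^2},\qquad h_s=\dot f_s+\kappa_sf_s,\qquad D_s=\int_0^sh_s\,dB-\kappa_sz .
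$$

Let $Q_s$ be the probability measure on $\mathcal G_s$ with density $\phi\big((z-m_s)/v_s\big)/(v_s\phi(z))$.

**Lemma S.1.** *Let Assumption 4 hold.*

*(a) For every stopping time $\tau$ with values in $[s_0,s_1]$,*

$$
P(\zeta_\tau>z)=\bar\Phi(z)+\phi(z)\int_{s_0}^{s_1}\mathbb E_{Q_s}\big[D_s\mathbb 1\{\tau>s\}\big]\,ds. \tag{S.3}
$$

*(b) Under $Q_s$, $B=zF_s+E$ on $[0,s]$, where $E$ is a continuous centred Gaussian process whose law does not depend on $z$. For $s_0\le u\le s$,*

$$
D_u=z\,b(u,s)+D_u^0,\qquad b(u,s):=\langle h_u,f_s-f_u\rangle_u,\qquad D_u^0:=\int_0^uh_u\,dE .
$$

*The process $D^0$ is continuous, and $D_s=D_s^0\sim\mathcal N(0,\Lambda(s)^2)$.*

**Proof. Part (a):** By the stochastic Fubini theorem and differentiation of $v_s^2=1-\|f_s\|_s^2$,

$$
dm_s=f_s(s)\,dB_s+\Big(\int_0^s\dot f_s\,dB\Big)ds,\qquad \frac{d\,v_s^2}{ds}=-f_s(s)^2-2\kappa_sv_s^2 .
$$

The function $H(m,V)=\bar\Phi((z-m)/\sqrt V)$ satisfies $H_V=H_{mm}/2$ and $H_{mm}=(z-m)H_m/V$. In Itô's formula the terms in $f_s(s)^2$ therefore cancel, leaving

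$$
dH(m_s,v_s^2)=H_m\,f_s(s)\,dB_s+H_m\,D_s\,ds .
$$

Here $H_m=\phi((z-m_s)/v_s)/v_s$ is bounded and equals $\phi(z)$ times the density of $Q_s$. Now stop at $\tau$ and take expectations. This gives (S.3), because $\mathbb E[H(m_{s_0},v_{s_0}^2)]=\bar\Phi(z)$.

**Part (b):** By Bayes' formula, the law of $B$ on $[0,s]$ under $Q_s$ is its conditional law given $\zeta_s=z$. Since $\operatorname{cov}[B_x,\zeta_s]=F_s(x)$, Gaussian regression gives the representation, with $E$ distributed as $B-\zeta_sF_s$ is under $P$.

Next,

$$
\langle h_u,f_u\rangle_u=\kappa_uv_u^2+\kappa_u(1-v_u^2)=\kappa_u,
$$

which yields the formula for $D_u$. Continuity of $D^0$ follows by integration by parts. Finally,

$$
\mathbb V[D_s^0]=\|h_s\|_s^2-\kappa_s^2=\|\dot f_s\|_s^2+\kappa_s^2v_s^2=\Lambda(s)^2.\qquad∎
$$

**Lemma S.2.** *Let Assumptions 1 and 3 hold, and let $\psi$ and $w$ have bounded variation.*

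*(a) Along any sequence of rules, every subsequence has a further subsequence on which $\widehat Z$ converges in law to $\zeta_\tau$. Here $\tau$ is a stopping time of a filtration for which $B$ is a Brownian motion.*

*(b) Let $\tau\in[s_0,s_1]$ be a stopping time of the natural filtration of $B$, and let $I$ be a finite union of intervals. Then $\liminf_n\sup_{\mathcal T}P(\widehat Z\in I)\ge P(\zeta_\tau\in I)$.*

**Proof.** By (4.1), $\sqrt n(\widehat{ATT}-ATT)/\sigma$ equals $\varsigma_s\zeta_s$ evaluated at the path $B_n$ and at $s=\mathcal T/n$. Also $n\sum_t\omega_{kt}^2-\varsigma_{k/n}^2\to0$ uniformly over the window. Hence

$$
\widehat Z=(1+o_p(1))\,\zeta_{\mathcal T/n}(B_n).
$$

**Part (a):** By tightness, $(B_n,\mathcal T/n)$ converges in law to some $(B,\tau)$ along a further subsequence. By continuous mapping, $\widehat Z$ converges in law to $\zeta_\tau$.

Put $\mathcal G_s=\sigma(B_{\cdot\wedge s},\tau\wedge s)$. The pair $(B_n(\cdot\wedge s),(\mathcal T/n)\wedge s)$ is $\mathcal F_{\lceil ns\rceil}$-measurable. Assumption 3(b) thus makes the increments of $B$ after any $s'>s$ independent of $\mathcal G_s$. By continuity of paths, $B$ is a Brownian motion for $(\mathcal G_{s+})$. Since $\{\tau<s\}\in\mathcal G_s$, $\tau$ is a stopping time of that filtration.

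**Part (b):** Round $\tau$ up to a finite grid $\{u_i\}$ containing $s_1$. Approximate each event $\{\tau=u_i\}$ in probability by a finite union of boxes in finitely many values $B_x$, $0<x\le u_i$. Stop at the first grid point whose approximating event occurs, and at $s_1$ otherwise.

As $\zeta$ is continuous and $\zeta_\tau$ has no atoms, these steps change $P(\zeta_\tau\in I)$ by arbitrarily little. The resulting rule is an almost surely continuous function of $B$. Apply it to $B_n$, with dates $\lceil nu_i\rceil$ and final date $k_1$. The claim follows by continuous mapping. ∎

**Lemma S.3.** *Let $(V_t)$ be $\alpha$-mixing, and let $\mathcal F_t=\sigma(V_j:j\le t+q_n)$ with $q_n=o(n)$. Suppose that*

$$
\sup_t\big\|U_t-\mathbb E[U_t\mid V_{t-p},\dots,V_{t+p}]\big\|_{L^2(P)}=o(p^{-1/2}).
$$

*Then Assumption 3(b) holds.*

**Proof.** Take $p=\lfloor n(s'-s)/3\rfloor$. Replace each $U_t$ with $t>ns'$ by the displayed conditional expectation. This changes $B_n(s'\vee\cdot)-B_n(s')$, in supremum norm, by a variable whose $L^2$ norm is at most $\sqrt n\,o(p^{-1/2})=o(1)$.

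For large $n$, the modified path depends only on variables $V_j$ dated at least $p$ periods after those generating $\mathcal F_{\lceil ns\rceil}$. The covariance in Assumption 3(b) is therefore $O(\alpha_p)+o(1)$, where $\alpha_p\to0$ is the mixing coefficient. ∎
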